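# Nonlinear feature detection via a nuclear-norm Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear dimension reduction for Bayesian inference is certified by the spectrum of the *averaged* Fisher information matrix. We show that nonlinear dimension reduction is governed by the average of its *pointwise* spectrum $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$. For a Gaussian prior in any dimension, $r$ explicit nonlinear features with a Lipschitz decoder achieve a data-averaged Amari $\alpha$-divergence, $0<\alpha<1$, of order
$$\mathbb E\Big[\sum_{k>r}\lambda_k(X)+\frac1r\Big(\sum_{k\le r}\sqrt{\lambda_k(X)}\Big)^2\Big].$$
Nothing is assumed about eigenvectors, second derivatives or level sets. One coordinate of a Gaussian-preserving diffeomorphism, with bi-Lipschitz constant depending only on $r$, attains the same error. The bound is optimal for every prescribed spectrum, up to a logarithmic factor in $r$. It extends to the Kullback–Leibler divergence under Gaussian noise, but not for general models. The proofs rest on a new dimension-free inequality: the information carried by a noisy observation of $G(X)$ is at most a universal constant times the expected nuclear norm of $\nabla G$.

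***Keywords—*** Amari $\alpha$-divergences, Bayesian inference, Fisher information, nonlinear dimension reduction, Sobolev inequalities, transport maps.

## 1 Introduction

A high-dimensional inference problem simplifies when the likelihood depends on the parameter through a few features. Let $X$ have the standard Gaussian prior $\gamma$ on $\mathbb R^d$, let the data $Y$ have density $p(y|x)$, and let $\pi^y$ be the posterior. One seeks a feature map $\varphi:\mathbb R^d\to\mathbb R^r$, chosen before the data are seen, and profile functions $\widetilde\ell^{\,y}$ such that
$$\mathrm d\widetilde\pi^y(x)\propto\widetilde\ell^{\,y}(\varphi(x))\,\mathrm d\gamma(x)\tag{1}$$
is close to $\pi^y$.

The linear case is well understood. Let $\mathcal I(x)$ be the Fisher information matrix and $H_{\rm DF}=\mathbb E\,\mathcal I(X)$. Building on [8, 9, 25], Li, Marzouk and Zahm [18] show that the $r$ leading eigenvectors of $H_{\rm DF}$ give
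$$\mathbb E_Y D_\alpha(\pi^Y\|\widetilde\pi^Y)\le\frac1{2\alpha}\sum_{k>r}\lambda_k(H_{\rm DF}),\qquad 0<\alpha\le1,\tag{2}$$
where $D_\alpha$ is the Amari divergence. Averaging can destroy low rank, however. If $\mathcal I(x)$ has rank one and its range turns with $x$, then $H_{\rm DF}$ may be a multiple of the identity, and (2) hardly decreases until $r$ is of order $d$.

The same authors propose nonlinear features $U_r^{\mathsf T}\Phi(x)$, where $\Phi$ is a diffeomorphism preserving $\gamma$. They leave open what such features can achieve. The natural hope is that expectation and diagonalization can be exchanged in (2), so that low rank *at each point* suffices. There are two obstacles. The leading eigenspaces of $\mathcal I(x)$ need not be spanned by gradients of functions. Even when they are, the level sets of those functions need not satisfy a Poincaré inequality, which existing nonlinear certificates have to assume [3, 21].

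Our main contribution is to show that the exchange is possible and to determine its price. Let $\lambda_k(x)$ be the decreasing eigenvalues of $\mathcal I(x)$, and set
$$\mathcal K_r=\mathbb E\Big[\sum_{k>r}\lambda_k(X)+\frac1r\Big(\sum_{k\le r}\sqrt{\lambda_k(X)}\Big)^2\Big].\tag{3}$$
Theorem 4.1 and Corollary 4.2 give $r$ features, obtained by randomly sketching the model, for which
$$\mathbb E_YD_\alpha(\pi^Y\|\widetilde\pi^Y)\le\frac{C\,\mathcal K_r}{\alpha(1-\alpha)},\qquad0<\alpha<1.\tag{4}$$
The constant $C$ is universal, and the profiles come from a 2-Lipschitz decoder. Some stability requirement of this kind is essential, since a single discontinuous feature can encode all of $x$. The quantity $\mathcal K_r$ can be estimated from prior samples, without optimizing over feature maps.

Theorem 5.1 attains (4) within the class proposed in [18], using one coordinate of a diffeomorphism whose bi-Lipschitz constant does not depend on $d$. Theorem 6.1 shows that both terms of (3) are necessary for every spectrum. Proposition 6.2 shows that the restriction $\alpha<1$ is necessary for general models.

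The tool behind these results is Theorem 3.1. If $Z$ is standard Gaussian noise and $\sigma_k(x)$ are the singular values of $\nabla G(x)$, then
$$I\big(X;G(X)+Z\big)\le300\;\mathbb E\sum_k\min\{\sigma_k(X)^2,\sigma_k(X)\}.\tag{5}$$
The logarithmic Sobolev inequality gives only $\frac12\mathbb E\sum_k\sigma_k^2$. The function $\min\{\sigma^2,\sigma\}$ in (5) is optimal up to the constant.

Section 2 converts divergences into mean-square errors. Section 3 presents (5) and deduces a quantization bound. Sections 4 and 5 construct the features, and Section 6 establishes optimality. Earlier work is discussed in Section 7. The proofs are in the Appendix.

## 2 Profile functions and mean-square approximation

### 2.1 Notation

The letters $c,C$ denote positive universal constants, which may change from line to line.

**Divergences.** For densities $p,q$ and $0<\alpha<1$, set $D_\alpha(p\|q)=(1-\int p^\alpha q^{1-\alpha})/(\alpha(1-\alpha))$. We write $D_1$ for the Kullback–Leibler (KL) divergence and $I(\cdot\,;\cdot)$ for mutual information.

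**Sobolev maps.** Let $\mathcal H$ be a separable Hilbert space. We write $G\in W^{1,2}(\gamma;\mathcal H)$ if $G$ and its weak derivative are square integrable. The singular values $\sigma_k(x)$ of $\nabla G(x)$ are listed in decreasing order and padded with zeros. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. Put
$$T(G)=\mathbb E\|\nabla G(X)\|_F^2,\qquad K_r(G)=\mathbb E\Big[\sum_{k>r}\sigma_k^2+\frac1r\Big(\sum_{k\le r}\sigma_k\Big)^2\Big].$$
For a random variable $W$, let $e(G|W)=\mathbb E|G(X)-\mathbb E[G(X)|W]|^2$. The Gaussian Poincaré inequality and the definitions give
$$\operatorname{Var}G(X)\le T(G),\qquad T(G)/r\le K_r(G)\le T(G).\tag{6}$$

**Gaussian observations.** Let $Y=G(X)+Z$, where $Z$ is standard Gaussian and independent of $X$. If $\dim\mathcal H=\infty$, then $I(X;Y)$ is the supremum over finite-dimensional projections. We use two known estimates:
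$$e(G|Y)\le2I(X;Y)\le\operatorname{Var}G(X),\tag{7}$$
$$I(X;Y)\ge-\mathbb E_X\log\mathbb E_{X'}\exp\big(-|G(X)-G(X')|^2/8\big),\tag{8}$$
where $X'$ is an independent copy of $X$. The first follows from the identity $2I(X;Y)=\int_0^1e(G\,|\sqrt t\,G(X)+Z)\,\mathrm dt$ of [12], whose integrand is non-increasing. The second is the lower bound of Haussler and Opper [13] for Gaussian noise.

### 2.2 From divergences to mean-square error

The *root map* of the model is $G_p(x)=\sqrt{p(\cdot|x)}\in L^2(\mathrm dy)$. We assume that $G_p\in W^{1,2}(\gamma;L^2)$. Then $\mathcal I=4\nabla G_p^{\mathsf T}\nabla G_p$, so $\mathcal K_r=4K_r(G_p)$. For the model $Y=F(X)+Z$ we also have $\mathcal I=\nabla F^{\mathsf T}\nabla F$, so $\mathcal K_r=K_r(F)$.

The following comparison is a variant of computations in [8, 9, 18].

**Proposition 2.1.** *Let $\varphi$ be a feature map and $g$ a measurable map on its range.*

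*(a) For $0<\alpha<1$, the profiles $\widetilde\ell^{\,y}(\theta)=g(\theta)(y)^2$ satisfy*
$$\mathbb E_YD_\alpha(\pi^Y\|\widetilde\pi^Y)\le\frac{2}{\alpha(1-\alpha)}\,\mathbb E|G_p(X)-g(\varphi(X))|^2 .$$
*Conversely, every choice of profiles satisfies $\mathbb E_YD_\alpha(\pi^Y\|\widetilde\pi^Y)\ge e(G_p|\varphi(X))$. Both statements hold for a single target $\pi$, with $\sqrt{\mathrm d\pi/\mathrm d\gamma}$ in place of $G_p$.*

*(b) If $Y=F(X)+Z$ and $0<\alpha\le1$, the profiles $\exp(-|y-g(\theta)|^2/2)$ satisfy*
$$\mathbb E_YD_\alpha(\pi^Y\|\widetilde\pi^Y)\le\frac1{2\alpha}\,\mathbb E|F(X)-g(\varphi(X))|^2 .$$

It therefore suffices to approximate Hilbert-valued Sobolev maps in mean square.

## 3 A nuclear-norm Sobolev inequality

### 3.1 The functional inequality

**Theorem 3.1.** *For every $d$, every $\mathcal H$ and every $G\in W^{1,2}(\gamma;\mathcal H)$,*
$$I\big(X;G(X)+Z\big)\le300\;\mathbb E\sum_k\min\{\sigma_k(X)^2,\sigma_k(X)\}\le300\;\mathbb E\|\nabla G(X)\|_* .$$

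Suppose, for instance, that $\nabla G$ has rank at most $q$ almost everywhere. The expected information gain is then at most $300\sqrt{q\,T(G)}$, however the singular vectors vary.

The proof reveals $X$ in stages, halving its variance at each one. Gaussian interpolation bounds the information gained in one stage by a pairing of $\nabla G$ with a mixed Hessian of a log-likelihood. That Hessian has no useful bound in operator norm. We therefore replace the log-likelihood by its Moreau envelope, whose Hessian is bounded, and evaluate it at a slightly amplified observation. With this amplification, the cost of the replacement is a small fraction of the information still to be revealed. That fraction is absorbed when the stages are summed.

### 3.2 A quantization bound

Theorem 3.1 concerns a single noise level. Applying it to truncations of $G$ at all scales shows that the law of $G(X)$ is close to a finite set.

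**Theorem 3.2.** *Let $G\in W^{1,2}(\gamma;\mathcal H)$ and $M\ge8$. Let $c_0=\mathbb EG(X)$, and let $c_1,\dots,c_M$ be independent copies of $G(X)$. Then, for every $r\ge1$,*
$$\mathbb E\min_{0\le j\le M}|G(X)-c_j|^2\le C\max\Big\{1,\frac r{\log M}\Big\}\,K_r(G).$$

This is a compactness statement that is uniform in both the input and the output dimension. A bound on $T(G)$ alone gives no such statement, as $G(x)=x/\sqrt d$ shows.

## 4 Certifiable bound for nonlinear feature maps

Fix an orthonormal basis of $\mathcal H$. Let $S$ be a matrix with $r$ rows and independent $\mathcal N(0,1/r)$ entries. The series defining $SG$ converges in $W^{1,2}(\gamma;\mathbb R^r)$ almost surely, and $\mathbb E_S\,T(SG)=T(G)$.

**Theorem 4.1.** *For every $G\in W^{1,2}(\gamma;\mathcal H)$ and every $r\ge1$,*
$$\mathbb E_S\ \inf_{\operatorname{Lip}(g)\le2}\ \mathbb E\,|G(X)-g(SG(X))|^2\le C\,K_r(G),$$
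*where the infimum is over maps $g:\mathbb R^r\to\mathcal H$.*

Combining this with Proposition 2.1 gives the certificate for Bayesian inverse problems.

**Corollary 4.2.** *For $0<\alpha<1$, the features $\varphi=SG_p$ satisfy (4) in expectation over $S$. If $Y=F(X)+Z$, the features $\varphi=SF$ satisfy*
$$\mathbb E_S\,\mathbb E_YD_\alpha(\pi^Y\|\widetilde\pi^Y)\le C\,\mathcal K_r/\alpha,\qquad0<\alpha\le1 .$$

Suppose that $\lambda_k(x)\le k^{-2a}$ for all $x$. Up to constants depending on $a$, the error is then at most
$$r^{1-2a}\quad(\tfrac12<a<1),\qquad r^{-1}\log^2(1+r)\quad(a=1),\qquad r^{-1}\quad(a>1).$$
In the first range this is the rate that linear features would achieve if the eigenvectors were constant. Beyond that range the rate saturates. Under the same hypothesis, (2) gives no dimension-free rate.

*Remark (linear and nonlinear features together).* Let $[U_r,U_\perp]$ be an orthogonal matrix. Apply Theorem 4.1 conditionally on $U_r^{\mathsf T}X$. The $2r$ features $(U_r^{\mathsf T}x,\,SG_p(x))$ then satisfy (4), with $\lambda_k(x)$ the eigenvalues of $U_\perp^{\mathsf T}\mathcal I(x)U_\perp$. By (6), this bound is never worse than (2), up to a constant depending on $\alpha$.

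*Remark (other priors).* Suppose the prior is $\Psi_\sharp\gamma$ for an $L$-Lipschitz map $\Psi$, and $G$ is continuously differentiable. Applying the theorem to $G\circ\Psi$ gives the same bounds multiplied by $L^2$. The features $SG$ do not involve $\Psi$. By Caffarelli's theorem [4], every prior with density $e^{-V}$ and $\nabla^2V\succeq L^{-2}I_d$ is of this form.

## 5 Extension to Gaussian-preserving diffeomorphisms

Features of the form $U_r^{\mathsf T}\Phi$ with $\Phi_\sharp\gamma=\gamma$ have an additional benefit. In the coordinates $\Phi$, the measure (1) is the product of an $r$-dimensional measure and a standard Gaussian.

**Theorem 5.1.** *Let $G\in W^{1,2}(\gamma;\mathcal H)$ and $2\le r\le d$. There is a $\mathcal C^1$-diffeomorphism $\Phi$ of $\mathbb R^d$ such that*
$$\Phi_\sharp\gamma=\gamma,\qquad\operatorname{Lip}(\Phi),\ \operatorname{Lip}(\Phi^{-1})\le r^{Cr},\qquad e(G|\Phi_1(X))\le C\,K_r(G).$$

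By Proposition 2.1, the single feature $\Phi_1$ satisfies (4).

The theorem also applies to one fixed target $\mathrm d\pi\propto\ell\,\mathrm d\gamma$. Here $G=\sqrt{\mathrm d\pi/\mathrm d\gamma}$ is scalar, so $K_r(G)=\operatorname{trace}(H)/(4r)$, where $H=\mathbb E_\pi[\nabla\log\ell\,\nabla\log\ell^{\mathsf T}]$. Hence
$$D_\alpha(\pi\|\widetilde\pi)\le\frac{C\operatorname{trace}(H)}{\alpha(1-\alpha)\,r},$$
whatever the spectrum of $H$.

*Remark (effective rank).* In [18] it is suggested to choose $\Phi$ by minimizing $\operatorname{trace}H(\Phi)/\|H(\Phi)\|$, where $H(\Phi)$ is the matrix $H$ of $\Phi_\sharp\pi$. This criterion degenerates without a bound on $\Phi$. Let $d\ge3$, let $\ell$ be non-radial, and assume $\mathbb E_\pi[(1+|X|^2)|\nabla\log\ell|^2]<\infty$. Choose coordinates in which $\ell$ is not invariant under rotations of $(x_2,x_3)$. Let $\Phi$ rotate that plane by the angle $\omega x_1$. Then $H(\Phi)_{11}$ grows like $\omega^2$, while the sum of the other diagonal entries stays constant. The ratio tends to its minimum value 1, although $\Phi_1(x)=x_1$ throughout. Theorem 5.1 instead controls the approximation error itself.

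## 6 Optimality of the bounds

Call a pair $(\varphi,g)$ *$\kappa$-stable for $F$* if $\operatorname{Lip}(g)^2\,T(\varphi)\le\kappa^2\,T(F)$. By Markov's inequality, Theorem 4.1 provides such pairs with $\kappa$ a universal constant.

**Theorem 6.1.** *Let $\lambda_1\ge\dots\ge\lambda_n>0$ and define $\mathcal K_r$ from this sequence by (3). Call $F$ admissible if it is a Lipschitz map between Euclidean spaces and the nonzero eigenvalues of $\nabla F^{\mathsf T}\nabla F$ equal $\lambda_1,\dots,\lambda_n$ almost everywhere. Let $Y=F(X)+Z$.*

*(a) Some admissible $F$ satisfies $I(X;Y)\ge c\sum_k\min\{\lambda_k,\sqrt{\lambda_k}\}$.*

*(b) For every $r$ there is an admissible $F$ with the following properties, for all $s\ge1$ and $\kappa\ge1$ such that $s\log(Cr\kappa^2)\le r$.*

- *Every $\kappa$-stable pair with $s$ features has $\mathbb E|F(X)-g(\varphi(X))|^2\ge c\,\mathcal K_r$.*
- *Suppose $\mathcal K_r\le1$. Let $\varphi=U_s^{\mathsf T}\Phi$, where $U_s$ has orthonormal columns and $\Phi$ is a Gaussian-preserving diffeomorphism with $\operatorname{Lip}(\Phi^{-1})\le\kappa$. Then $\mathbb E_YD_\alpha(\pi^Y\|\widetilde\pi^Y)\ge c\,\mathcal K_r$ for all profiles and all $0<\alpha<1$.*

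Thus Theorem 3.1 is optimal up to a constant. The number of features in Theorem 4.1 and the logarithm of the Lipschitz constant in Theorem 5.1 are each optimal up to a factor of order $\log r$.

For linear features, the KL divergence behaves like the other $\alpha$-divergences. For nonlinear features it does not.

**Proposition 6.2.** *There are models on $\mathbb R^d$, $d\ge3$, with $\operatorname{rank}\mathcal I(x)\le1$ and $\lambda_1(x)\le8$, that have the following property. For all fixed $s$ and $\kappa$,*
$$\liminf_{d\to\infty}\ \inf\ \mathbb E_YD_1(\pi^Y\|\widetilde\pi^Y)\ge c .$$
*The infimum is over all profiles and all features $U_s^{\mathsf T}\Phi$ with $\Phi_\sharp\gamma=\gamma$ and $\operatorname{Lip}(\Phi^{-1})\le\kappa$.*

## 7 Connection to broader literature

Certified linear reduction was developed in [25, 8, 9, 18] and sharpened through dimensional inequalities in [17]. Related bounds on mutual information appear in [1, 11]. The gradient-based upper bounds in these works involve an averaged matrix, so they cannot distinguish a rotating rank-one field from a flat spectrum. Pointwise spectra motivate the local subspaces of [7, 22].

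Nonlinear features based on gradients were studied in [3, 21], under Poincaré inequalities on level sets, and through diffeomorphisms in [18, 23]. These results bound the error of a given feature map. To our knowledge, no earlier result guarantees good stable features from the pointwise spectrum, uniformly in the dimension.

In fixed dimension, Yomdin's quantitative Sard theorem [24] bounds the entropy of an image by singular values of the derivative. It requires higher smoothness, and its constants depend on the dimension. Kaufman's rank-one map of a cube onto a square [14] shows that Sard's conclusion fails without smoothness. David and Schul [10] study approximate factorization of Lipschitz maps through trees. Our extremal examples are smoothed versions of the simplicial partitions in the Gaussian multi-bubble theorem [19].

Several devices in the proofs are borrowed:

- regularization by infimal convolution [16];
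- dyadic truncation to pass from weak to strong inequalities [2];
- the distance to a measure [5];
- random projection followed by Kirszbraun extension, used for stable approximation by Cohen, DeVore, Petrova and Wojtaszczyk [6];
- transport along the heat flow [15, 20].

## 8 Conclusion

Pointwise spectral decay of the Fisher information implies global nonlinear structure, at a rate that is dimension-free and optimal up to a logarithm in $r$.

The results concern approximation rather than computational cost. The constants are large, the sketched features require evaluating the model, and our decoders use $e^{O(r)}$ samples. Efficient constructions under additional structure remain open.

The sharp form of Theorem 3.1 is also open. We ask whether $\mathbb E\langle G(X),Z\rangle\le\mathbb E\|\nabla G(X)\|_*$ for every coupling of standard Gaussian vectors $X$ and $Z$. Equality holds when $Z=X$ and $G$ is the gradient of a convex function. We have not proved this inequality.

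## Appendix A. Proofs

### A.1 Proof of Proposition 2.1

For $p,q\ge0$,
$$\min\{\alpha,1-\alpha\}(\sqrt p-\sqrt q)^2\le\alpha p+(1-\alpha)q-p^\alpha q^{1-\alpha}\le(\sqrt p-\sqrt q)^2 .$$
For $\alpha\le\frac12$, the first inequality is the weighted arithmetic–geometric mean inequality for $\sqrt{pq}$ and $q$. The other case is symmetric. For the second inequality, add the nonnegative middle expression with $1-\alpha$ in place of $\alpha$, and use $p^\alpha q^{1-\alpha}+p^{1-\alpha}q^\alpha\ge2\sqrt{pq}$.

Let $A_y=\int\sqrt{\mathrm d\pi^y\,\mathrm d\widetilde\pi^y}$. Integrating gives
$$1-A_y^2\le D_\alpha(\pi^y\|\widetilde\pi^y)\le\frac{2(1-A_y^2)}{\alpha(1-\alpha)} .$$
If $p(y)$ is the marginal density of $Y$, then $p(y)(1-A_y^2)$ is the squared $L^2(\gamma)$ distance from $\sqrt{p(y|\cdot)}$ to the line spanned by $(\widetilde\ell^{\,y}\circ\varphi)^{1/2}$. This distance is at most the distance to $g(\varphi(\cdot))(y)$. It is at least the distance to the space of all functions of $\varphi$. Integrating over $y$ proves (a). When the profile vanishes almost everywhere, take $\widetilde\pi^y=\gamma$, and the same bounds hold.

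For (b), the KL divergence between the joint laws of $(X,F(X)+Z)$ and $(X,g(\varphi(X))+Z)$ is $\frac12\mathbb E|F-g\circ\varphi|^2$. By the chain rule it dominates $\mathbb E_YD_1(\pi^Y\|\widetilde\pi^Y)$. Jensen's inequality gives $\int p^\alpha q^{1-\alpha}\ge e^{-(1-\alpha)D_1}$, so $D_\alpha\le D_1/\alpha$. ∎

### A.2 Proof of Theorem 3.1

Projections decrease singular values, so we may take $\mathcal H=\mathbb R^m$. Under convergence in $W^{1,2}(\gamma)$, the mutual information is lower semicontinuous. The right-hand side is continuous, because singular values are 1-Lipschitz from the Frobenius norm to $\ell^2$ and $\min\{\sigma^2,\sigma\}$ has slope at most $2\sigma$. We may therefore assume that $G$ is smooth and compactly supported. This justifies the differentiations under expectations below.

Fix a bounded measurable splitting $\nabla G=A+R$, and put
$$N=\mathbb E\|A(X)\|_*,\qquad\tau=\mathbb E\|R(X)\|_F^2 .$$
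Write $X=(U+V)/\sqrt2$ with $U,V$ independent standard Gaussian vectors. Let $Y=G(X)+Z$, $J=I(U;Y)$ and $I_1=I(V;Y|U)$. Then $I(X;Y)=J+I_1$. Steps 1–4 prove
$$J\le\tfrac15I_1+44N+8\tau.\tag{9}$$

**Step 1: regularization.** Let $p(y|u)$ be the density of $Y$ given $U=u$, and $p(y)$ its marginal density. Define
$$\Lambda(u,y)=\log\mathbb E_V\exp\Big(y\cdot G\big(\tfrac{u+V}{\sqrt2}\big)-\tfrac12\big|G\big(\tfrac{u+V}{\sqrt2}\big)\big|^2\Big),\qquad\Lambda_0(y)=\log\mathbb E_Ue^{\Lambda(U,y)} .$$
Thus $\Lambda(u,y)-\Lambda_0(y)=\log(p(y|u)/p(y))$. Substituting $w=u+v$ shows that $\Lambda(u,y)+|u|^2/2$ is a logarithmic Laplace transform. It is therefore jointly convex, and
$$a:=\nabla_u\Lambda(U,Y)=\mathbb E[V|U,Y],\qquad\widehat G:=\nabla_y\Lambda(U,Y)=\mathbb E[G(X)|U,Y].$$
A measure with mean $v$ has KL divergence at least $|v|^2/2$ from $\gamma$. This fact and (7), applied conditionally on $U$, give
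$$\mathbb E|a|^2\le2I_1,\qquad\mathbb E|G(X)-\widehat G|^2\le2I_1.\tag{10}$$

Set $\eta=1/30$ and, for $z\in\mathbb R^d\times\mathbb R^m$,
$$\Lambda_\eta(z)=\inf_{z'}\Big\{\Lambda(z')+\frac{|z-z'|^2}{2\eta}\Big\}.$$
The function $\Lambda_\eta(z)-|z|^2/(2\eta)$ is concave, as an infimum of affine functions. The function $\Lambda_\eta(z)+|z|^2$ is convex, because the quadratic form $|z|^2+|z-z'|^2/(2\eta)-|z'|^2/2$ is nonnegative. Hence $\nabla\Lambda_\eta$ exists and is $\eta^{-1}$-Lipschitz.

Consider the random function
$$f(u)=\Lambda_\eta\big(u,\,Y+\eta G(X)\big)-\tfrac\eta2|G(X)|^2-\Lambda_0(Y).$$
Choosing $z'=(u,Y)$ in the infimum gives
$$f(u)\le\log\frac{p(Y|u)}{p(Y)}\quad\text{for all }u.\tag{11}$$
In the other direction, convexity gives
$$\Lambda(U+v,Y+w)\ge\Lambda(U,Y)+a\cdot v+\widehat G\cdot w-|v|^2/2 .$$
Insert this in the infimum and minimize the resulting quadratic in $(v,w)$. This yields
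$$f(U)\ge\log\frac{p(Y|U)}{p(Y)}-\eta|a|^2-\tfrac\eta2|G(X)-\widehat G|^2.\tag{12}$$

**Step 2: interpolation.** Let $\xi$ be a further independent standard Gaussian vector. For $0\le\rho\le1$, put
$$s=\sqrt{1-\rho^2},\qquad U_\rho=\rho U+s\xi,\qquad\Delta(\rho)=J-\mathbb Ef(U_\rho).$$
By (11) and Jensen's inequality, $\Delta(0)\ge J$. By (10) and (12), $\Delta(1)\le3\eta I_1$.

The vector $\xi'=sU-\rho\xi$ is independent of $U_\rho$. Moreover, $\partial_\rho U_\rho=\xi'/s$ and $X=(\rho U_\rho+s\xi'+V)/\sqrt2$. Define
$$b(u,g)=\mathbb E_Z\nabla_u\Lambda_\eta\big(u,(1+\eta)g+Z\big).$$
Gaussian integration by parts in $\xi'$, with $U_\rho$ and $V$ held fixed, gives
$$-\Delta'(\rho)=\frac1s\,\mathbb E\big[b(U_\rho,G(X))\cdot\xi'\big]=\frac1{\sqrt2}\,\mathbb E\operatorname{trace}\big(D_gb(U_\rho,G(X))\,\nabla G(X)\big).$$
We split $\nabla G=A+R$. For $A$ we use $\|D_gb\|_{\rm op}\le(1+\eta)/\eta$. For $R$ we use $D_gb=(1+\eta)\mathbb E_Z[\nabla_u\Lambda_\eta\,Z^{\mathsf T}]$.

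Put $\beta=(1+\eta)/\sqrt2$ and $m_\rho=\mathbb E_\xi\nabla f(U_\rho)$. Since $\mathbb E|R(X)^{\mathsf T}Z|^2=\tau$, we obtain
$$-\Delta'(\rho)\le\frac{\beta N}\eta+\beta\,\mathbb E\big[Z^{\mathsf T}R(X)m_\rho\big]\le\frac{\beta N}\eta+\beta\sqrt{\tau\,\mathbb E|m_\rho|^2}.\tag{13}$$

**Step 3: a bound on $m_\rho$.** Fix $U,V,Z$. The function $f+|\cdot|^2$ is convex. The Gibbs variational inequality gives, for every $v$,
$$\log\mathbb E_\xi e^{f(U_\rho)}\ge\mathbb E_\xi f(U_\rho+sv)-\tfrac12|v|^2\ge\mathbb E_\xi f(U_\rho)+s\,v\cdot m_\rho-\tfrac32|v|^2 .$$
Take $v=sm_\rho/3$, so that the last two terms equal $s^2|m_\rho|^2/6$.

By (11), the left-hand side is at most $\log(q(Y|U)/p(Y))$, where $q(y|u)=\mathbb E_\xi\,p(y|\rho u+s\xi)$. Since $q(\cdot|u)$ is a probability density, the expectation of this logarithm is at most $J$. Therefore
$$s^2\,\mathbb E|m_\rho|^2\le6\Delta(\rho).\tag{14}$$

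**Step 4: one stage.** Let $\Delta_*=\max_\rho\Delta(\rho)$. Insert (14) in (13) and integrate, using $\int_0^1\mathrm d\rho/s=\pi/2$:
$$\Delta_*\le3\eta I_1+\frac{\beta N}\eta+\frac{\pi\beta}2\sqrt{6\tau\Delta_*}.$$
If $x\le P+Q\sqrt x$, then $x\le2P+Q^2$. Hence
$$J\le\Delta_*\le6\eta I_1+\frac{2\beta}{\eta}N+\frac32\pi^2\beta^2\tau,$$
which implies (9).

**Step 5: iteration.** Write $X=\sum_{i\ge1}2^{-i/2}U_i$ with independent standard Gaussian $U_i$, and let $I_j=I(X;Y|U_1,\dots,U_j)$. Apply (9) conditionally to the map
$$v\mapsto G\Big(\sum_{i\le j}2^{-i/2}U_i+2^{-j/2}v\Big),$$
with the splitting inherited from $A+R$. Averaging gives
$$I_j\le\tfrac65I_{j+1}+44\cdot2^{-j/2}N+8\cdot2^{-j}\tau .$$
By (6) and (7), $I_j\le2^{-j-1}T(G)$, so $(6/5)^jI_j\to0$. Summing the two geometric series gives $I(X;Y)\le300N+20\tau$.

Finally, let $A(x)$ be the part of the singular value decomposition of $\nabla G(x)$ with $\sigma_k(x)>1$. ∎

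### A.3 Proof of Theorem 3.2

Let $L=\frac12\log M\ge1$ and let $\nu$ be the law of $G(X)$. For $g\in\mathcal H$, let $\delta(g)$ be the smallest radius of a closed ball around $g$ with $\nu$-measure at least $e^{-L}$. The function $\delta$ is 1-Lipschitz, so $D=\delta(G(X))$ is square integrable. Write $a=\sum_{k\le r}\sigma_k(X)$ and $b=\sum_{k>r}\sigma_k(X)^2$. We claim that
$$\mathbb ED^2\le C\big(\mathbb Ea^2/L+\mathbb Eb\big).\tag{15}$$

Let $\psi$ be the feature map of the Gaussian kernel, so that $\langle\psi(g),\psi(g')\rangle=e^{-|g-g'|^2/2}$. It is a 1-Lipschitz map into the unit sphere of a separable Hilbert space. Let $\chi:\mathbb R\to[0,1]$ be 2-Lipschitz, equal to 1 on $[1,2]$, and zero outside $(\frac12,4)$. For $t>0$ set
$$G_t=t\,\chi\big(\delta(G)/t\big)\,\psi(G/t).$$
This is a 3-Lipschitz function of $G$, and it vanishes outside the event $B_t=\{t/2<D<4t\}$. Comparing directional derivatives gives, almost everywhere,
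$$\nabla G_t^{\mathsf T}\nabla G_t\preceq9\,\mathbf 1_{B_t}\nabla G^{\mathsf T}\nabla G .$$
With $\beta=4\sqrt L/t$, Theorem 3.1 yields
$$I(X;\beta G_t(X)+Z)\le C\,\mathbb E\Big[\mathbf 1_{B_t}\Big(\frac{\sqrt L\,a}t+\frac{Lb}{t^2}\Big)\Big].\tag{16}$$

For a lower bound, suppose $t<\delta(G(x))\le2t$. Then $|G(X')-G(x)|\le t$ with probability less than $e^{-L}$. Otherwise the unit vectors $\psi(G(x)/t)$ and $\psi(G(X')/t)$ have inner product at most $e^{-1/2}$, and so
$$|G_t(x)-G_t(X')|^2\ge t^2(1-e^{-1})\ge t^2/2 .$$
For such $x$, the inner expectation in (8), applied to $\beta G_t$, is at most $2e^{-L}$. For all other $x$ it is at most 1. The left-hand side of (16) is therefore at least $0.3\,L\,\mathbb P(t<D\le2t)$. Consequently
$$t^2\,\mathbb P(t<D\le2t)\le C\,\mathbb E\big[\mathbf 1_{B_t}(ta/\sqrt L+b)\big].$$

Sum over $t\in\{2^j:j\in\mathbb Z\}$. Each point lies in at most three of the events $B_t$, and $t<2D$ on $B_t$. We obtain
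$$\mathbb ED^2\le C\,\mathbb E[Da]/\sqrt L+C\,\mathbb Eb .$$
The Cauchy–Schwarz inequality now gives (15).

Given $X$, the probability that none of $c_1,\dots,c_M$ lies within distance $D$ of $G(X)$ is at most $\exp(-e^L)\le1/L$. In that case we use $c_0$. The expected error is at most $\mathbb ED^2+T(G)/L$, and (6) and (15) complete the proof. ∎

### A.4 Proof of Theorem 4.1

If $r<100$, the constant decoder $\mathbb EG(X)$ suffices by (6). Otherwise, Theorem 3.2 provides a set $\mathcal C$ of at most $e^{r/10}$ points with
$$\mathbb E|G(X)-c(X)|^2\le CK_r(G),$$
where $c(x)$ is a point of $\mathcal C$ nearest to $G(x)$.

For $v\ne0$, the chi-squared Chernoff bound gives
$$\mathbb P(|Sv|\le|v|/2)\le(e^{3/4}/4)^{r/2}\le e^{-0.3r}.$$
By a union bound, the map $Sc\mapsto c$ is well defined and 2-Lipschitz on $S\mathcal C$, except with probability $e^{-r/10}$. Kirszbraun's theorem extends it to a 2-Lipschitz map $g:\mathbb R^r\to\mathcal H$. Then
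$$|G-g(SG)|^2\le2|G-c|^2+8|S(G-c)|^2 .$$
The right-hand side has expectation $10\,\mathbb E|G(X)-c(X)|^2$.

On the exceptional event we use the constant decoder. This contributes at most $e^{-r/10}T(G)\le10K_r(G)$. ∎

### A.5 Proof of Theorem 5.1

Write $T=T(G)$. After a rotation, use coordinates $x=(w,z)\in\mathbb R\times\mathbb R^{d-1}$ in which $\mathbb E|\partial_wG|^2\le T/d$. Then $\overline G(z)=\mathbb E_wG(w,z)$ satisfies $\mathbb E|G-\overline G|^2\le T/r$.

Let $M=\lceil e^r\rceil$. The random points in Theorem 3.2 satisfy $\mathbb E|c_j-c_0|^2\le T$. We may therefore fix them so that
$$\mathbb E|G(X)-c_{j(X)}|^2+\frac1{rM}\sum_{j=1}^M|c_j-c_0|^2\le CK_r(G),\tag{17}$$
where $j(x)$ indexes a nearest point.

**A coupling that records the index.** Choose smooth probability densities $b_0,\dots,b_M$ with respect to the one-dimensional Gaussian measure. We take them supported in disjoint subintervals of $[0,1]$ of length at most $1/M$, with $b_j,|b_j'|\le B:=CM^2$. Put $\eta=1/r$ and
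$$\rho_0(t,z)=\eta+(1-\eta)\sum_{i=0}^Mb_i(t)\,\mathbb P_{w'}\big(j(w',z)=i\big),$$
where $w'$ is standard Gaussian. For $u\ge u_0=1/r$ define
$$\rho_u(t,z)=\mathbb E_\xi\,\rho_0\big(t,e^{-u}z+\sqrt{1-e^{-2u}}\,\xi\big).$$
These functions are smooth and satisfy $\eta\le\rho_u\le B$ and $\int\rho_u(t,z)\,\mathrm d\gamma(t)=1$. Their limit $\rho_\infty$ depends only on $t$. With $\epsilon_u=(e^{2u}-1)^{-1/2}$, Gaussian integration by parts gives
$$|\nabla_z\rho_u|\le B\epsilon_u,\qquad|\nabla_z\partial_t\rho_u|\le B\epsilon_u .$$

**Transport in $t$.** Let $\mathsf N$ be the standard normal distribution function and $\mathsf I=\mathsf N'\circ\mathsf N^{-1}$. For $\rho\in\{\rho_{u_0},\rho_\infty\}$, put
$$P(t,z)=\int_{-\infty}^t\rho(t',z)\,\mathrm d\gamma(t'),\qquad\mathcal T_\rho(t,z)=\big(\mathsf N^{-1}(P(t,z)),\,z\big).$$
This diffeomorphism pushes $\rho\gamma$ to $\gamma$.

The function $\mathsf I$ is concave, symmetric about $\frac12$, and vanishes at 0. Hence $\eta\le\mathsf I(P)/\mathsf I(\mathsf N(t))\le B$, and $\partial_t\mathsf N^{-1}(P)$ lies in $[\eta/B,B/\eta]$.

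Since $\int\nabla_z\rho\,\mathrm d\gamma(t)=0$, we have $|\nabla_zP|\le B\epsilon_{u_0}\min\{\mathsf N(t),1-\mathsf N(t)\}$. Also $\mathsf I(P)\ge\frac12\min\{P,1-P\}$. It follows that $|\nabla_z\mathsf N^{-1}(P)|\le2B\epsilon_{u_0}/\eta$. Thus $\mathcal T_\rho$ and its inverse are $e^{Cr}$-Lipschitz.

**Transport in $z$.** Consider the flow $\dot t=0$, $\dot z=v_u:=-\nabla_z\log\rho_u$, started at time $u_0$. The Ornstein–Uhlenbeck equation for $\rho_u$ is its continuity equation, so it pushes $\rho_{u_0}\gamma$ to $\rho_u\gamma$. We have $|v_u|,|\partial_tv_u|\le2(B/\eta)^2\epsilon_u$, and
$$\nabla_zv_u=\epsilon_u^2\,\big(\mathrm{Id}-\operatorname{Cov}(\xi)\big).$$
Here $\xi$ has the Gaussian law reweighted by $\rho_0(t,e^{-u}z+\sqrt{1-e^{-2u}}\,\xi)$. This law has density at most $B/\eta$ with respect to $\gamma$. For a unit vector $v$, Jensen's inequality applied to $e^{(v\cdot\xi)^2/4}$ gives $\mathbb E(v\cdot\xi)^2\le4\log(\sqrt2B/\eta)$. Hence $\|\nabla_zv_u\|_{\rm op}\le Cr\epsilon_u^2$.

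Now $\int_{u_0}^\infty\epsilon_u\,\mathrm du\le\pi/2$ and $\int_{u_0}^\infty\epsilon_u^2\,\mathrm du\le\frac12\log r$. The Jacobian of the flow is block triangular, so $\partial_tv_u$ enters its equation only as a source term. Grönwall's inequality bounds the Jacobian and its inverse by $r^{Cr}$.

The same integrable bounds show that the flow and its Jacobian converge uniformly as $u\to\infty$. The limit $\mathcal S$ is $\mathcal C^1$ and bi-Lipschitz. Its image is open and closed, so it is a diffeomorphism. It fixes $t$ and pushes $\rho_{u_0}\gamma$ to $\rho_\infty\gamma$.

Set $\Phi=\mathcal T_{\rho_\infty}\circ\mathcal S\circ\mathcal T_{\rho_{u_0}}^{-1}$. This map preserves $\gamma$ and has the required Lipschitz bounds.

**The error.** Let $(t,z)=\mathcal T_{\rho_{u_0}}^{-1}(w,z)$, which has law $\rho_{u_0}\gamma$. The feature $\Phi_1$ is a strictly increasing function of $t$. Define $g(t)=c_i$ on the support of $b_i$, and $g(t)=c_0$ elsewhere. Then
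$$e(G|\Phi_1(X))\le2T/r+2\,\mathbb E|\overline G(z)-g(t)|^2 .$$
The law of $(t,z)$ is a mixture of two components.

With weight $\eta$, the variables are independent. This component contributes at most $C\eta\,(T+M^{-1}\sum_j|c_j-c_0|^2)$.

With weight $1-\eta$, we have $g(t)=c_{j(w',z')}$, where $z'=e^{-u_0}z+\sqrt{1-e^{-2u_0}}\,\xi$. Decompose
$$\overline G(z)-c_{j(w',z')}=\big[\overline G(z)-\overline G(z')\big]+\big[\overline G(z')-G(w',z')\big]+\big[G(w',z')-c_{j(w',z')}\big].$$
The first bracket has mean square at most $2u_0T$, by the Hermite expansion. The second has mean square at most $T/r$. By (6) and (17), all contributions are at most $CK_r(G)$. ∎

### A.6 Proof of Theorem 6.1

**A gap estimate.** For $x\in\mathbb R^m$, $m\ge3$, let $j(x)$ be the index of the largest coordinate. Let $\operatorname{gap}(x)$ be the difference between the two largest coordinates. Under $\gamma$, the index is uniform and independent of the gap. Moreover,
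$$\mathbb P(\operatorname{gap}>t)=m\int\mathsf N'(x+t)\,\mathsf N(x)^{m-1}\mathrm dx=\mathbb E\,e^{-t\max_iX_i-t^2/2}\ge e^{-t\sqrt{2\log m}-t^2/2}.$$
In particular,
$$\mathbb P\big(\operatorname{gap}>0.05/\sqrt{\log m}\big)\ge0.9.\tag{18}$$

**Rank-one blocks.** Write $h(\sigma)=\min\{\sigma^2,\sigma\}$ and fix a large universal constant $\sigma_0$. For $\sigma\le\sigma_0$, let $F_\sigma(x)=\sigma x$ on $\mathbb R$, and call every $x$ good. For $\sigma>\sigma_0$, let $m=\lceil e^\sigma\rceil$ and
$$F_\sigma(x)=\frac\sigma{\sqrt2}\operatorname{gap}(x)\,e_{j(x)},\qquad x\in\mathbb R^m,$$
where $(e_j)$ is the canonical basis. Call $x$ good if the event in (18) holds. In both cases $F_\sigma$ is Lipschitz, and its derivative has the single nonzero singular value $\sigma$ almost everywhere.

For good $x$ we have
$$\mathbb E_{X'}\exp\big(-|F_\sigma(x)-F_\sigma(X')|^2/8\big)\le e^{-c\,h(\sigma)}.\tag{19}$$
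In the first case, the left-hand side is at most $(1+\sigma^2/4)^{-1/2}$. In the second case, $|F_\sigma(x)|^2\ge\sigma/1600$, and $F_\sigma(X')$ is orthogonal to $F_\sigma(x)$ with probability $1-1/m$.

**Products.** For $\theta>0$, let $F$ be the direct sum of the maps $\theta F_{\sqrt{\lambda_k}/\theta}$, acting on independent blocks of variables. This map is admissible. Put $Q=\sum_kh(\sqrt{\lambda_k}/\theta)$.

Let $\Omega$ be the set of $x$ whose good blocks account for at least half of $Q$. By Markov's inequality, $\gamma(\Omega)\ge0.8$. By (19), there is a universal $c_*\in(0,1)$ such that
$$\mathbb E_{X'}\exp\big(-|F(x)-F(X')|^2/(8\theta^2)\big)\le e^{-c_*Q},\qquad x\in\Omega.\tag{20}$$
Taking $\theta=1$ and applying (8) proves (a).

For (b), choose $\theta$ so that $Q=40r/c_*$. Then $\sum_{k\le r}\sqrt{\lambda_k}\le\theta(Q+r)$. It follows that $\sqrt{\lambda_k}\le C\theta$ for $k>r$, and hence $\sum_{k>r}\lambda_k\le C\theta^2Q$. Thus $\mathcal K_r\le C\theta^2Q$.

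Let $W$ be any random variable with $I(X;W)\le r$. Let $X''$ be a conditionally independent copy of $X$ given $W$, and consider the event
$$E=\{X\in\Omega,\ |F(X)-F(X'')|^2\le4c_*\theta^2Q\}.$$
Under the product of the marginal laws, (20) bounds its probability by $e^{-c_*Q/2}=e^{-20r}$. Since $I(X;X'')\le r$, the data processing inequality gives $\mathbb P(E)\le(r+\log2)/(20r)\le0.1$.

Therefore $|F(X)-F(X'')|^2\ge c\,\mathcal K_r$ with probability at least $0.7$. The root map satisfies $|G_p(x)-G_p(x')|^2=2(1-e^{-|F(x)-F(x')|^2/8})$. We conclude that, for a universal $c'\in(0,1)$,
$$e(F|W)\ge c'\mathcal K_r,\qquad e(G_p|W)\ge c'\min\{1,\mathcal K_r\}.\tag{21}$$

**Stable pairs.** Rescale so that $\operatorname{Lip}(g)=1$; a constant $g$ is covered directly by (21). Then (6) gives $\operatorname{Var}\varphi(X)\le\kappa^2r\mathcal K_r$.

Let $W$ be $\varphi(X)$ plus isotropic Gaussian noise of total variance $c'\mathcal K_r/4$. The Gaussian capacity bound gives
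$$I(X;W)\le\tfrac s2\log(1+4r\kappa^2/c')\le r .$$
By (21),
$$c'\mathcal K_r\le\mathbb E|F(X)-g(W)|^2\le2\,\mathbb E|F(X)-g(\varphi(X))|^2+c'\mathcal K_r/2,$$
which proves the first assertion.

**Diffeomorphisms.** Here $\varphi(X)$ is standard Gaussian. The map $\overline G(v)=\mathbb E[G_p(X)\,|\,\varphi(X)=v]$ is a partial average of $G_p\circ\Phi^{-1}$. Hence $T(\overline G)\le\kappa^2T(G_p)\le\kappa^2r\mathcal K_r$.

Let $W=\sqrt{1-\epsilon}\,\varphi(X)+\sqrt\epsilon\,\xi$, with $\epsilon=c'/(2r\kappa^2)$. Then $I(X;W)=\frac s2\log(1/\epsilon)\le r$. Given $W$, the vector $\varphi(X)$ is Gaussian with covariance $\epsilon I_s$. The Poincaré inequality therefore gives
$$e(G_p|W)\le e(G_p|\varphi(X))+\epsilon\,T(\overline G).$$
By (21), $e(G_p|\varphi(X))\ge c'\mathcal K_r/2$. Proposition 2.1(a) completes the proof. ∎

### A.7 Proof of Proposition 6.2

Use $j(x)$ and $\operatorname{gap}(x)$ on $\mathbb R^d$. Put
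$$q=1/\log d,\qquad\vartheta(x)=\min\{\sqrt{\log d}\,\operatorname{gap}(x),\ \pi/2\}.$$
Given $X=x$, let $Y=j(x)$ with probability $q\sin^2\vartheta(x)$, and $Y=0$ otherwise. The root map is Lipschitz, and
$$\mathcal I=\frac{4q\cos^2\vartheta}{1-q\sin^2\vartheta}\,\nabla\vartheta\,\nabla\vartheta^{\mathsf T}.$$
This matrix has rank at most one and norm at most 8. By (18),
$$I(X;Y)\ge\mathbb P(Y\ne0)\log d=\mathbb E\sin^2\vartheta(X)\ge c .$$

Let $\varphi=U_s^{\mathsf T}\Phi$ and $W=\sqrt{1-\epsilon}\,\varphi(X)+\sqrt\epsilon\,\xi$. The variable $Y$ can be generated by a procedure that consults $X$ only when an independent coin of bias $q$ succeeds. Therefore
$$I(W;Y)\le q\,I(W;X)=\tfrac{qs}2\log(1/\epsilon).$$
In the coordinates $\Phi$, the expected trace of the Fisher information is at most $8\kappa^2$. Averaging over coordinates does not increase it. The Gaussian logarithmic Sobolev inequality, applied conditionally on $W$, thus gives $I(\varphi(X);Y|W)\le4\epsilon\kappa^2$.

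Every measure of the form (1) has the prior's conditional law given $\varphi$. The chain rule now gives
$$\mathbb E_YD_1(\pi^Y\|\widetilde\pi^Y)\ge I(X;Y|\varphi(X))\ge c-\frac{s\log(1/\epsilon)}{2\log d}-4\epsilon\kappa^2 .$$
Let $d\to\infty$ and then $\epsilon\to0$. ∎
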